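# A Short Proof of the PAC-Bayesian $\mathcal C$-Bound by Integer Rounding

Claude

*Autonomous unpublished manuscript*

### Abstract

Roy et al. [2016] bound the risk of a majority vote using the first two empirical moments of its margin. Their constants are those of the McAllester–Maurer inequality, which is usually derived from a reduction to Bernoulli variables, Stirling's formula and Pinsker's inequality. We give a self-contained proof, with the same constants and for every sample size, that needs none of these tools. It applies Markov's inequality once, to a finite sum, and then rounds a number down. The proof also explains the factor $2\sqrt m$ in the bound: $\sqrt m$ counts the possible results of the rounding, and $2$ pays for the rounding error.

## 1 INTRODUCTION

Ensemble methods classify by a weighted vote, whose accuracy depends on both the quality and the diversity of the voters. The $\mathcal C$-bound [Lacasse et al., 2006, Laviolette et al., 2011], which goes back to Breiman [2001], measures these two effects through the first two moments of the margin. Roy et al. [2016, Theorem 2] turn it into an empirical guarantee that holds for all weightings at once, and use it to justify their algorithm CqBoost.

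The difficulty in this guarantee lies in its exact deviation terms. The standard derivation bounds an exponential moment of a *nonlinear* function of an empirical mean [Maurer, 2004, Germain et al., 2015]. Linear functions are much easier to handle, but their slope must be fixed before the sample is drawn, whereas the best slope depends on the learned weights. The classical remedy is a grid of slopes, and the usual grids lose the constants.

We show that, after normalization, the grid $1,2,\dots,\lfloor\sqrt m\rfloor$ gives the stated constants. Rounding the best slope down costs less than $\frac12$ in the exponent, and the bound has $\ln 2$ to spare. All the other ingredients are textbook facts, whose short proofs we include.

Section 2 fixes the notation and recalls the $\mathcal C$-bound. Section 3 proves the guarantee, and Section 4 draws two further results from the same proof. Section 5 compares it with earlier arguments, and Section 6 concludes.

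## 2 THE MARGIN AND THE $\mathcal C$-BOUND

Let $D$ be a distribution on $\mathcal X\times\{-1,+1\}$, and let $S=((x_i,y_i))_{i=1}^m\sim D^m$ with $m\ge1$. We also write $S$ for the empirical distribution of the sample. Let $\mathcal H$ be a set of voters $h:\mathcal X\to[-1,1]$, finite or not. As usual, $(h,x)\mapsto h(x)$ is assumed measurable.

A distribution $Q$ on $\mathcal H$ defines the majority vote $B_Q$, which outputs $+1$ if $\mathbf E_{h\sim Q}\,h(x)>0$ and $-1$ otherwise. Its risk is $R_D(B_Q)\triangleq\mathbf{Pr}_{(x,y)\sim D}(B_Q(x)\ne y)$.

**Definition 1.** *The margin of $Q$, and its moments under $D'\in\{D,S\}$, are*

$$M_Q(x,y)\triangleq y\mathop{\mathbf E}_{h\sim Q}h(x),\qquad \mu_k(M_Q^{D'})\triangleq\mathop{\mathbf E}_{(x,y)\sim D'}\big[M_Q(x,y)^k\big]\quad(k=1,2).$$

We state the $\mathcal C$-bound without a denominator, so that it needs no side condition. The proof is the classical second moment method.

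**Theorem 1** (The $\mathcal C$-bound)**.** *For every distribution $Q$ on $\mathcal H$,*

$$\Big(\max\big(0,\mu_1(M_Q^D)\big)\Big)^2\ \le\ \big(1-R_D(B_Q)\big)\,\mu_2(M_Q^D).$$

*Proof.* Let $I$ be the indicator of $B_Q(x)=y$. The margin is nonpositive when the vote errs, so $M_Q\le I\,M_Q$. By the Cauchy–Schwarz inequality, $\mathbf E_D M_Q\le\sqrt{\mathbf E_D I\cdot\mathbf E_D M_Q^2}$. $\square$

## 3 GENERALIZATION GUARANTEES

The guarantee charges each posterior $Q$ for its divergence from a prior $P$ that does not depend on $S$.

**Definition 2.** *If $Q$ has a density $q$ with respect to $P$, then $\mathrm{KL}(Q\|P)\triangleq\mathbf E_{h\sim Q}\ln q(h)\in[0,\infty]$. Otherwise, $\mathrm{KL}(Q\|P)\triangleq\infty$.*

**Theorem 2** (Roy et al. [2016])**.** *Fix $D$, $\mathcal H$, a prior $P$ on $\mathcal H$, and $\delta\in(0,1]$. With probability at least $1-\delta$ over $S\sim D^m$, all posteriors $Q$ on $\mathcal H$ satisfy*

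$$R_D(B_Q)\ \le\ 1-\frac{\big(\max(0,\underline{\mu_1})\big)^2}{\min(1,\overline{\mu_2})},$$

*where $\underline{\mu_1}\triangleq\mu_1(M_Q^S)-\varepsilon_1$, $\ \overline{\mu_2}\triangleq\mu_2(M_Q^S)+\varepsilon_2$, and*

$$\varepsilon_k\triangleq\sqrt{\frac2m\left[k\,\mathrm{KL}(Q\|P)+\ln\frac{2\sqrt m}{\delta/2}\right]}.$$

**A misprint in the original statement.** Roy et al. print the numerator as $\max(0,(\underline{\mu_1})^2)$. The truncation must precede the square, as it does when Viallard et al. [2021] restate the theorem. The two expressions agree when $\underline{\mu_1}\ge0$, but the printed version is false in general. For example, if the only voter is $h\equiv-1$ and all labels are $+1$, it bounds the risk by $1-(1+\varepsilon_1)^2<0$ on every sample.

We need two standard inequalities. The first is the lemma of Hoeffding [1963]: for a random variable $X\in[-1,1]$ and $t\in\mathbb R$,

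$$\mathbf E\,e^{t(X-\mathbf EX)}\le e^{t^2/2}.\tag{1}$$

Indeed, $\psi(t)\triangleq\ln\mathbf E\,e^{tX}$ satisfies $\psi(0)=0$, $\psi'(0)=\mathbf EX$ and $\psi''(t)=\mathbf E[X^2e^{tX}]/\mathbf E[e^{tX}]-\psi'(t)^2\le1$. Hence $\psi(t)\le t\,\mathbf EX+t^2/2$.

The second is the change of measure inequality [Donsker and Varadhan, 1975]: for a bounded measurable $\phi$ on $\mathcal H^k$ and $\mathrm{KL}(Q\|P)<\infty$,

$$\mathbf E_{Q^k}\,\phi-k\,\mathrm{KL}(Q\|P)\ \le\ \ln\mathbf E_{P^k}\,e^\phi.\tag{2}$$

Indeed, $Q^k$ has density $g(h_1,\dots,h_k)=\prod_\ell q(h_\ell)$ with respect to $P^k$. The left side equals $\mathbf E_{Q^k}\ln(e^\phi/g)$, which by Jensen's inequality is at most $\ln\mathbf E_{Q^k}(e^\phi/g)\le\ln\mathbf E_{P^k}e^\phi$.

*Proof of Theorem 2.* For $k\in\{1,2\}$ and $\mathbf h=(h_1,\dots,h_k)\in\mathcal H^k$, let

$$f_{\mathbf h}(x,y)\triangleq\prod_{\ell=1}^k\big(-y\,h_\ell(x)\big)\in[-1,1],\qquad Z_{\mathbf h}\triangleq\sqrt m\,\big(\mathbf E_Df_{\mathbf h}-\mathbf E_Sf_{\mathbf h}\big).$$

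Since $\mathbf E_{\mathbf h\sim Q^k}f_{\mathbf h}=(-M_Q)^k$, the deviation to be controlled is

$$z_k\triangleq\mathop{\mathbf E}_{\mathbf h\sim Q^k}Z_{\mathbf h}=(-1)^k\sqrt m\,\big(\mu_k(M_Q^D)-\mu_k(M_Q^S)\big).$$

**The event.** Consider the sum

$$W\triangleq\sum_{k=1}^2\ \sum_{j=1}^{\lfloor\sqrt m\rfloor}\ \mathop{\mathbf E}_{\mathbf h\sim P^k}e^{\,jZ_{\mathbf h}-j^2/2},$$

which does not involve $Q$. By the independence of the examples and (1) with $t=-j/\sqrt m$, each term has expectation at most $1$ over the sample. Markov's inequality gives $W\le2\sqrt m/\delta$ with probability at least $1-\delta$. Fix such a sample and any posterior $Q$.

**The rounding.** Suppose that $\varepsilon_k\le1$, and set $r\triangleq\sqrt m\,\varepsilon_k$ and $j\triangleq\lfloor r\rfloor$. Since $1<2\ln4\le r^2\le m$, the pair $(k,j)$ indexes a term of $W$. Using in turn (2), the definition of $\varepsilon_k$, and $(r-j)^2<1<2\ln2$, we get

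$$jz_k-\frac{j^2}2\ \le\ k\,\mathrm{KL}(Q\|P)+\ln W\ \le\ \frac{r^2}2-\ln2\ \le\ \frac{r^2-(r-j)^2}2\ =\ jr-\frac{j^2}2.\tag{3}$$

Thus $z_k\le r$. For $k=1$ this says $\underline{\mu_1}\le\mu_1(M_Q^D)$, and for $k=2$ it says $\mu_2(M_Q^D)\le\overline{\mu_2}$.

**The conclusion.** Margins lie in $[-1,1]$, so $\mu_2(M_Q^D)\le1$. Moreover, $\varepsilon_1>1$ forces $\underline{\mu_1}<0$, and $\varepsilon_2>1$ forces $\overline{\mu_2}>1$. In every case, therefore,

$$\max(0,\underline{\mu_1})\le\max\big(0,\mu_1(M_Q^D)\big)\qquad\text{and}\qquad\mu_2(M_Q^D)\le\min(1,\overline{\mu_2}).$$

Substitute these into Theorem 1 and divide by $\min(1,\overline{\mu_2})>0$. $\square$

## 4 TWO OTHER GRIDS

This section is not needed for Theorem 2. It shows that changing the grid gives either a smaller constant or the two moment bounds without truncation.

**Theorem 3.** *In the setting of Theorem 2, each of the following holds.*

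*(a) Theorem 2 remains true when $\ln\frac{2\sqrt m}{\delta/2}$ is replaced by the smaller quantity $\ln\frac{\sqrt e\,\lceil\sqrt m/2\rceil}{\delta/2}$.*

*(b) With the original $\varepsilon_k$, with probability at least $1-\delta$, all $Q$ satisfy $\underline{\mu_1}\le\mu_1(M_Q^D)$ and $\mu_2(M_Q^D)\le\overline{\mu_2}$.*

*Proof.* Let $j$ range in $W$ over a set $J$ of $n$ positive numbers, and replace $2\sqrt m$ in $\varepsilon_k$ by any $c\ge\sqrt e\,n$. With probability at least $1-\delta$ we have $W\le2n/\delta$, and then $k\,\mathrm{KL}(Q\|P)+\ln W\le(r^2-1)/2$. As in (3), it follows that $z_k\le r$ whenever $|r-j|\le1$ for some $j\in J$.

For (a), take $n=\lceil\sqrt m/2\rceil$, $J=\{1,3,\dots,2n-1\}$ and $c=\sqrt e\,n$. This covers every $r\in[0,\sqrt m]$, and we conclude as before. Since $n\le\sqrt m$, we have $c<2\sqrt m$.

For (b), take $n=\lfloor\sqrt m+\frac12\rfloor$, $J=\{2,4,\dots,2n\}$ and $c=2\sqrt m$. The integer $m$ is at least $(n-\frac12)^2$, hence at least $n^2-n+1$. So $c^2=4m\ge3n^2+(n-2)^2>e\,n^2$, as required. The grid covers every $r\in[1,2\sqrt m]$. We always have $r>1$, and if $r>2\sqrt m$ then $z_k\le2\sqrt m<r$. $\square$

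## 5 RELATIONS WITH OTHER APPROACHES

**The standard proof.** Roy et al. [2016] prove a separate theorem for each moment and insert both into the $\mathcal C$-bound.[^1] We keep the idea of bounding the two moments, as well as the representation of the second by pairs of voters [Lacasse et al., 2006, Germain et al., 2015]. The simplification is in the concentration argument.

The term $2\sqrt m$ is classically obtained from the inequality of Maurer [2004],

$$\mathbf E\,e^{m\,\mathrm{kl}(\hat p\|p)}\le2\sqrt m,$$

where $\hat p$ is the average of $m$ i.i.d. variables in $[0,1]$ with mean $p$, and $\mathrm{kl}$ is the divergence between Bernoulli distributions. Maurer reduces to Bernoulli variables by convexity, applies Stirling's formula with an error term, and compares the resulting sum with a Beta integral. This covers $m\ge8$, and smaller samples are checked by computation [Germain et al., 2015, Lemma 19]. Reaching $\varepsilon_k$ then takes Pinsker's inequality and a further convexity step. In Section 3, inequality (1) and the rounding in (3) replace all of these steps.

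**Quadratic exponents.** Integrating Hoeffding's tail bound avoids Stirling's formula, but puts a multiple of $m$, rather than $\sqrt m$, inside the logarithm [Audibert, 2010, Appendix B]. Hellström and Durisi [2020] obtain $\sqrt m$, with $m-1$ in the denominator, from a bound on the exponential moment of a squared sub-Gaussian variable. When $\varepsilon_k\le1$, the spare $\ln2$ also absorbs the difference between $m-1$ and $m$, so their result leads to Theorem 2 as well.

This is the shortest alternative we know. It still needs (1), (2), Markov's inequality and the case distinction on $\varepsilon_k$. In addition, it needs the squared-moment lemma, which is proved by integrating over an auxiliary Gaussian variable, and a second use of Jensen's inequality for the square.

**Grids of slopes.** These are the closest predecessors of our argument. The bound for a fixed slope is due to Catoni [2003], and union bounds over slopes appear there and in Langford and Caruana [2001]. The geometric grids of Seldin et al. [2012] and van Erven [2014] multiply the square root by a constant greater than one. The arithmetic grid discussed by Alquier [2024] costs $\ln m$, where Theorem 2 allows only $\frac12\ln m+\ln2$. Rodríguez-Gálvez et al. [2024] use a related partition into events, on each of which the slope is optimized.

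What we add is the choice of spacing and the additive treatment of the rounding error in (3). Together they make about $\sqrt m$ slopes suffice, with no multiplicative loss. We are not aware of an earlier derivation of these constants in this way.

## 6 CONCLUSION

The PAC-Bayesian $\mathcal C$-bound follows, with its original constants and for arbitrary sets of bounded voters, from four textbook inequalities (Hoeffding, Markov, Jensen and Cauchy–Schwarz) and one rounding step. Keeping only the odd slopes improves the logarithmic term. The argument is specific to square-root bounds such as Theorem 2, and does not replace Maurer's inequality for the sharper bounds stated with $\mathrm{kl}$.

[^1]: Our description follows the outline in the main text of Roy et al. [2016] and the account of Viallard et al. [2021]. We did not consult the supplementary appendix of the former, and use no result from it.
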